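\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newlist{steps}{enumerate}{1}
\setlist[steps]{label=\textit{Step \arabic*:},leftmargin=*}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cb}{\bar\chi}
\renewcommand{\proofname}{\normalfont\textsc{Proof}}

\title{An Approximation Scheme for Dynamic Home Care Routing and Scheduling with an Uncertain Number of Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic home care routing and scheduling leads to a \textit{Markov decision process} (MDP) with exponentially many states and actions, and existing policies have no approximation guarantee. This paper gives a polynomial-time approximation scheme for the infinite-horizon model of Khorasanian, Patrick and Saur\'e, in which both the referrals and their numbers of visits are random. For any fixed $\varepsilon>0$, it computes a feasible policy whose total cost, including salaries, is within a factor $1+\varepsilon$ of that of the optimal adaptive policy. The service types must have comparable time scales, but the number of regions, service types, visits per referral and visits per shift are all part of the input. The main step is an entropy argument showing that the nurse loses almost nothing by following a timetable fixed in advance and adapting only locally. When the number of visits per shift is bounded, the guarantee extends to any number of nurses with different depots and continuity of care, with an $\varepsilon$ tolerance on the shift length. A fully polynomial scheme does not exist unless $\mathrm{NP}=\mathrm{RP}$.
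\end{abstract}

\section{Introduction}

A home care provider receives referrals every day. It must decide which to accept, when to start each accepted patient, and how to route its nurses. It knows neither who will be referred next nor how many visits its present patients will need. These decisions form the dynamic \textit{home care routing and scheduling problem} (HRSP).

Khorasanian, Patrick and Saur\'e (2024) model the single-nurse HRSP as a discounted MDP and derive a policy from an \textit{approximate linear program} (ALP). Their policy performs well in simulation, but its distance from the optimum is largely unknown. The only bound they report is an estimated gap of 17.64\% for one small instance, which took about 60 hours per initial state to compute. They leave the problem with several nurses and depots for future work.

It is not obvious that a near-optimal policy can be computed in polynomial time at all. The state lists every patient in care, each action contains a traveling salesman problem, and an acceptance affects a number of days that grows with the number of visits. We show that these difficulties can be overcome together.

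\subsection{Our contribution}
Theorem~\ref{thm:one} gives a polynomial-time approximation scheme for this MDP, with one nurse or any fixed number of nurses. The benchmark is the optimal adaptive policy, and the shift limit is respected exactly. The locations and referral rates are arbitrary, and no large-system limit is taken. Theorem~\ref{thm:many} treats an arbitrary number of nurses when a shift holds a bounded number of visits. To our knowledge, these are the first approximation schemes for a multi-period routing MDP with online acceptance and recurring visits.

The proof rests on a structural result, Theorem~\ref{thm:timetable}. An optimal policy may change the whole tour in response to demand. However, the coarse shape of a tour carries very little information per visit. We show that any such low-information feature of a policy can be chosen before demand is observed, at a small loss. Once the coarse shapes are fixed, the MDP separates into small independent MDPs, and what remains is a deterministic geometric problem.

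These are complexity results. The exponents in the running times are very large, and we do not propose the algorithm for direct use.

\subsection{Related literature}
Policies for the dynamic HRSP have been based on myopic rules (Bennett and Erera 2011), sampled scenarios (Demirbilek et al.\ 2019) and approximate dynamic programming (Cire and Diamant 2022, Khorasanian et al.\ 2024). The ALP bounds of de Farias and Van Roy (2003) depend on how well the basis functions fit the unknown value function, so they do not give a prescribed accuracy.

Guarantees are available for other stochastic routing models. Bertsimas and van Ryzin (1991) analyze waiting times in light and heavy traffic. G\o rtz et al.\ (2012) give polylogarithmic approximations for a two-stage problem. Closest to our setting, MacRury et al.\ (2026) consider online acceptance followed by one uncapacitated tour in a general metric. They obtain a polynomial-time ratio of about 4.064 against a clairvoyant, and show that no ratio below about 1.390 is possible against that benchmark. Fu et al.\ (2018) give an approximation scheme for stochastic dynamic programs whose state consists of the unused actions and a monotone variable with a constant number of values. That class does not include the HRSP.

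Approximation schemes are known for the deterministic planar traveling salesman problem (Arora 1998, Mitchell 1999) and for orienteering (Chen and Har-Peled 2008). Section~\ref{sec:dp} adapts Arora's patching argument, and the shifted grids follow Hochbaum and Maass (1985). The coupling in Proposition~\ref{prop:commit} is the one behind the transportation inequality of Marton (1996); see Etesami et al.\ (2020) for algorithmic uses of sequential couplings. Counting coarse skeletons is a standard device in percolation (e.g., Cox et al.\ 1993), and fixed checkpoints appear in flexible transit (e.g., Lienkamp et al.\ 2025). What is new here is the use of these tools to remove the global adaptivity of an MDP policy, together with the reduction that handles long episodes of care.

\subsection{Paper structure}
Section~\ref{sec:problem} describes the problem, and Section~\ref{sec:mdp} states the main results. Section~\ref{sec:reduce} reduces the MDP to one with a bounded number of routing decisions. Section~\ref{sec:timetable} proves that a fixed timetable suffices, and Section~\ref{sec:compute} computes one. Section~\ref{sec:many} treats many nurses, and Section~\ref{sec:end} concludes. Appendix~A contains the reduction for long episodes, and Appendix~B contains the hardness results.

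\section{Problem description}\label{sec:problem}

There are $L$ regions, each represented by a point in the plane, and travel times are Manhattan distances. There are $K$ service types. Type $k$ has a service time $e_k$, a care pattern of one visit every $h_k$ days, a wait-time target $T_k$, and a random number of visits $\hat J_k\in\{1,\dots,J_k\}$ with a known distribution. At the start of each day $t=0,1,\dots$, a Poisson number of type-$k$ referrals with mean $\lambda_{kl}$ arrives from region $l$. All referral counts and all patients' numbers of visits are independent.

There are $N$ nurses. Each has a depot and a \emph{skill set}, which is the set of types she may serve. Every type lies in some skill set. A referral arriving on day $t$ may be rejected at cost $\zeta^r e_k\EX[\hat J_k]$. Otherwise, it is permanently assigned to an eligible nurse, and its first visit is set for day $t+o$ with $0\le o<T_k$. Each visit is either made by that nurse or diverted at cost $\zeta^z e_k$. After each visit, diverted or not, the provider learns whether another one is needed.

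Each day, each nurse makes a possibly empty tour from her depot. Its \emph{duration} $\tau$ is its travel time plus its service time. The duration may not exceed $\cb=\chi+\chi'$, where $\chi\ge\max_k e_k$ is the regular shift length and $\chi'$ is the overtime limit. Travel costs $\zeta^q$ per unit of time, and overtime costs $\zeta^u(\tau-\chi)^+$. The daily discount factor is $\gamma<1$.

For $N=1$, this is the model of Khorasanian et al.\ (2024) with the Poisson referrals of their experiments. We allow arbitrary locations and omit the bounds that they impose to make the state space finite.

\section{MDP formulation and main results}\label{sec:mdp}

The state consists of the new referrals and, for each patient in care, her type, region, nurse, next due date and number of completed visits. Policies may be randomized and may depend on the history. Let $v_\mu$ be the expected discounted cost of policy $\mu$ from the empty state, and let $v^*=\inf_\mu v_\mu$.

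\subsection{Regular instances}
Write $\bar e=\max_k e_k$, $J=\max_k J_k$, $\Lambda=\sum_{kl}\lambda_{kl}$ and $\zeta=\max\{\zeta^r,\zeta^z,\zeta^u,\zeta^q\}$. For an integer $B\ge2$, an instance is \emph{$B$-regular} if, for every $k$,
\begin{enumerate}[label=(R\arabic*)]
\item $h_k\le B$ and $T_k\le B$, and there are at most $B$ distinct skill sets;
\item $e_k\ge\bar e/B$ and $\zeta^r,\zeta^z\ge\zeta/B$;
\item $\PX(\hat J_k\le j)\le Bj/J$ for all $j\ge1$, and $\gamma^J\ge1/B$.
\end{enumerate}
Condition (R3) says that the episodes of care have a common time scale, over which discounting is moderate. That scale can be arbitrarily long. The first inequality holds for every distribution when $J\le B$. For a fixed $B$ and arbitrarily large $J$, it covers deterministic and uniform numbers of visits, and Poisson or geometric ones truncated at a fixed multiple of their mean, provided that the means of the types are within a fixed ratio.

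All data are rational. The \emph{size} of an instance is its encoding length plus $N+J+\Lambda+\cb/\bar e$. The last two terms measure the referrals per day and the visits per shift.

\subsection{Main results}
By computing a policy in polynomial time, we mean that a deterministic preprocessing step takes time polynomial in the size, and that each day's action is then generated in expected polynomial time.

\begin{theorem}\label{thm:one}
Fix $B$ and $\varepsilon>0$. For every $B$-regular instance with $N\le B$, a feasible policy $\mu$ satisfying
\begin{equation}\label{eq:main}
v_\mu\le(1+\varepsilon)v^*+\varepsilon\,\frac{\zeta N\cb}{1-\gamma}
\end{equation}
can be computed in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:many}
Fix $B$ and $\varepsilon>0$. For every $B$-regular instance with $\cb\le B\bar e$ and any number of nurses, a policy that satisfies \eqref{eq:main} and whose tours last at most $(1+\varepsilon)\cb$ can be computed in polynomial time. If all coordinates and service times are integer multiples of $\bar e/B$, its tours last at most $\cb$.
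\end{theorem}

The cost $v_\mu$ leaves out the nurses' salaries, which do not depend on the policy. If each nurse is paid at least $\zeta\cb/B$ per day, then \eqref{eq:main}, applied with $\varepsilon/B$, is a $(1+\varepsilon)$-approximation of the total cost. Appendix~B shows that, unless $\mathrm{NP}=\mathrm{RP}$, the last term of \eqref{eq:main} cannot be removed from Theorem~\ref{thm:one}, and its running time cannot be made polynomial in $1/\varepsilon$.

\subsection{From cost to profit}
From now on, we choose units so that $\bar e=\zeta=1$. The expected discounted cost of accepting a referral with delay $o$ and diverting all its visits is
\[
C_{ko}=\zeta^ze_k\,\EX\sum\nolimits_{j=0}^{\hat J_k-1}\gamma^{o+jh_k}.
\]
Let $C_k$ be the minimum of these costs and the rejection cost. To \emph{pass} a referral is to take the option attaining $C_k$ and never visit the patient. To \emph{enroll} it is to accept it with some delay $o$, for a \emph{fee} $f_{ko}=C_{ko}-C_k\in[0,J]$. Passing is never worse than rejecting, so we may assume that every referral is passed or enrolled. Each visit made by a nurse then earns a \emph{refund} $\zeta^ze_k\le1$.

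A patient's number of visits is independent of the decision made at her referral. Therefore $v_\mu=v_0-W_\mu$, where $v_0=\sum_{kl}\lambda_{kl}C_k/(1-\gamma)$ and the \emph{profit} is
\[
W_\mu=\EX\sum_{t\ge0}\gamma^t\,(\text{refunds}-\text{fees}-\text{travel cost}-\text{overtime cost on day }t).
\]
Let $W^*=\sup_\mu W_\mu$ and $\Psi=N\cb+\Lambda J$. Note that a patient's last visit occurs fewer than $BJ$ days after her referral.

\begin{proposition}\label{prop:scale}
We have $\Psi/(1-\gamma)\le c_B\big(v^*+N\cb/(1-\gamma)\big)$, where $c_B$ depends only on $B$.
\end{proposition}
\begin{proof}
By (R3), $\hat J_k>\lfloor J/2B\rfloor$ with probability at least $1/2$, so $\EX[\hat J_k]\ge J/4B$. Hence $C_k\ge B^{-2}\gamma^{BJ}J/4B\ge cJ$ with $c=B^{-B-3}/4$. The refunds of one day total at most $N\cb$. Thus $c\Lambda J/(1-\gamma)\le v_0=v^*+W^*\le v^*+N\cb/(1-\gamma)$.
\end{proof}

It is therefore enough to approximate $W^*$ within a small multiple of $\Psi/(1-\gamma)$.

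Most of our proofs compare a policy with an \emph{imitator}. The imitator runs the policy on an imaginary history that has the correct law and is coupled to the real history without using future information. It makes the enrollments and visits that are possible in reality and omits the others. Omitting an enrollment saves a fee. Omitting a visit loses a refund of at most one and, by the triangle inequality, increases neither travel time nor duration.

\section{Reduction to a bounded number of routing decisions}\label{sec:reduce}

Fix a small rational $\delta>0$. Let $A=\lceil B/\delta\rceil$, $H=AJ$ and $m=\lceil A\Lambda/\delta\rceil$.

\subsection{Blocks}
The \emph{block problem} is to maximize the profit over $H$ days from the empty state, with the following referral process. On each day, each pair $(k,l)$ has $m$ \emph{slots}, and each slot is independently filled by one referral with probability $\lambda_{kl}/(m+\lambda_{kl})$.

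\begin{proposition}\label{prop:block}
Suppose that a policy for the block problem is within $3\delta J\Psi$ of optimal. Restarting it every $H$ days gives a profit of at least $W^*-5B\delta\Psi/(1-\gamma)$.
\end{proposition}
\begin{proof}
Write each Poisson count as a sum of $m$ independent Poisson variables with mean $\lambda_{kl}/m$, one per slot. Since $x/(1+x)\le1-\exp(-x)$, there is a coupling in which a slot is filled only if its summand is positive. A block policy can therefore be run with Poisson referrals, by passing those that fill no slot. The expected number of such referrals in $H$ days is at most $H\Lambda^2/m\le\delta\Lambda J$, and each has at most $J$ visits. By imitation, the optimal $H$-day profit $W_H$ with Poisson referrals exceeds the block optimum by at most $\delta J\Psi$.

Now divide time into blocks of $H$ days. In any infinite-horizon policy, omit all visits to patients enrolled in an earlier block. This affects only the first $BJ$ days of each block after the first, so it loses at most
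\[
\sum\nolimits_{b\ge1}\gamma^{bH}BJN\cb\le\frac{BJ}{H}\,\frac{N\cb}{1-\gamma}\le\frac{\delta\Psi}{1-\gamma}.
\]
What remains in each block is a randomized $H$-day policy. Hence $W^*\le W_H/(1-\gamma^H)+\delta\Psi/(1-\gamma)$. The restarted policy earns at least $(W_H-4\delta J\Psi)/(1-\gamma^H)$. Finally, $(1-\gamma^H)/(1-\gamma)\ge J\gamma^J\ge J/B$.
\end{proof}

\subsection{Staged problems}
The length of a block still grows with $J$. We next pass to a model with a bounded number of routing decisions, in which referrals still arrive one day at a time.

A \emph{staged problem} has the same nurses and a finite sequence of rounds. At most $R$ of them are routing or discharge rounds, and the others are booking rounds. A \emph{profile} consists of a service time in $[1/B,1]$, a set of permitted routing rounds, and a survival probability for each discharge round.
\begin{itemize}
\item In a \emph{booking round}, some slots are filled independently with given probabilities. Each slot has a location and a \emph{menu}. The menu states, for each skill set and profile, whether enrollment is allowed and at what fee in $[0,1]$. After seeing which slots are filled, the policy may enroll each new patient with a nurse and a profile. The patient then becomes \emph{active}.
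\item In a \emph{discharge round}, each active patient independently remains active with the probability given by her profile.
\item In a \emph{routing round} $r$, each nurse makes a tour of duration at most $\cb$ through some of her active patients for whom $r$ is permitted. The refunds minus the travel and overtime costs are multiplied by a weight $\omega_r\in[0,1]$.
\end{itemize}
The profit is the expected total from the routing rounds, minus the expected fees.

\begin{proposition}\label{prop:stage}
One can construct in polynomial time a staged problem $\mathcal S$, with $R$ depending only on $B$ and $\delta$ and with at most $\Lambda H\le A\Psi$ filled slots in expectation, such that:
\begin{enumerate}[label=(\roman*)]
\item the block optimum is at most $J\,\mathrm{OPT}(\mathcal S)+\delta J\Psi$;
\item a policy for $\mathcal S$ with profit $W$ yields a block policy with profit at least $JW-\delta J\Psi$, without increasing the maximum tour duration.
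\end{enumerate}
\end{proposition}
The proof is in Appendix~A.

\subsection{Rounding}
Let $\eta$ be a sufficiently small constant, chosen after $\delta$, such that $1/\eta$ is a multiple of $B$. In the rest of the paper, the constants in $O(\cdot)$ may depend on $B$ and $\delta$, but not on $\eta$ or the instance.

Obtain $\mathcal S'$ from $\mathcal S$ as follows. Move all locations and depots to nearest points of $\eta\Z^2$. Round service times and fees up, and survival probabilities down, to multiples of $\eta$. Raise the duration limit to $\chi_1=(1+5B\eta)\cb$. In $\mathcal S'$, the numbers of profiles and menus are bounded by constants.

\begin{proposition}\label{prop:round}
We have $\mathrm{OPT}(\mathcal S')\ge\mathrm{OPT}(\mathcal S)-O(\eta)\Psi$. Conversely, a policy for $\mathcal S'$ whose tours last at most $(1+O(\eta))\cb$ yields a policy for $\mathcal S$ with the same property and a loss of $O(\eta)\Psi$.
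\end{proposition}
\begin{proof}
We use imitation in both directions. A tour of duration $\tau$ has at most $B\tau$ visits, so its travel time, service time and duration change by at most $5B\eta\tau$. Each fee changes by at most $\eta$. Couple the discharges so that each disagrees with probability at most $\eta$. A patient has at most $R$ visits, so at most $R^2\eta A\Psi$ visits are omitted in expectation.
\end{proof}

\section{A fixed timetable is nearly optimal}\label{sec:timetable}

\subsection{Fixing a feature of a policy in advance}
In the next proposition, $\xi$ represents the real history, $\xi'$ the imaginary one, and $\Phi$ the feature to be fixed.

\begin{proposition}\label{prop:commit}
Let $\xi=(\xi_1,\dots,\xi_n)$ have independent Bernoulli coordinates, and let $\Phi$ be a function on $\{0,1\}^n$ with at most $\mathcal N$ values. Let $u_i:\{0,1\}^n\to[0,\infty)$ satisfy $\sum_iu_i(x)^2\le V$ for all $x$, and $u_i(x)=0$ whenever $x_i=0$. There are a random value $\sigma$, independent of $\xi$, and a random vector $\xi'$ such that:
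\begin{enumerate}[label=(\alph*)]
\item $\xi'$ has the same law as $\xi$, and $\Phi(\xi')=\sigma$;
\item $\xi'_i$ is determined by $\sigma,\xi_1,\dots,\xi_i$ and independent randomness;
\item $\EX\sum_iu_i(\xi')(1-\xi_i)\le\sqrt{2V\ln\mathcal N}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $p_i=\PX(\xi_i=1)$. Draw $\sigma$ independently from the law of $\Phi(\xi)$. On seeing $\xi_i$, draw $U_i$ uniformly from $[0,p_i]$ if $\xi_i=1$, and from $(p_i,1]$ otherwise. The $U_i$ are then independent uniform variables, independent of $\sigma$. Define
\[
Q_i(s,x)=\PX\big(\xi_i=1\mid\Phi(\xi)=s,\ \xi_{<i}=x\big),\qquad q_i=Q_i(\sigma,\xi'_{<i}),\qquad \xi'_i=\mathbf 1\{U_i\le q_i\}.
\]
The pair $(\sigma,\xi')$ has the law of $(\Phi(\xi),\xi)$. This gives (a) and (b).

Let $\mathrm{kl}(q,p)$ be the relative entropy between Bernoulli laws. By the chain rule, $\EX\sum_i\mathrm{kl}(q_i,p_i)$ equals the entropy of $\Phi(\xi)$, which is at most $\ln\mathcal N$. For $q>p$,
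\[
\mathrm{kl}(q,p)=\int_p^q\frac{q-x}{x(1-x)}\,dx\ge\frac{(q-p)^2}{2q}.
\]
Let $d_i=(1-p_i/q_i)^+$, with $d_i=0$ if $q_i=0$. Then $q_id_i^2\le2\,\mathrm{kl}(q_i,p_i)$. Given $\sigma$ and the whole vector $\xi'$, if $\xi'_i=1$ then $U_i$ is uniform on $[0,q_i]$, so $\xi_i=0$ with probability $d_i$. By the Cauchy--Schwarz inequality, the left-hand side of (c) equals
\[
\EX\sum_iu_i(\xi')\,\xi'_id_i\le\sqrt V\Big(\EX\sum_iq_id_i^2\Big)^{1/2}\le\sqrt{2V\ln\mathcal N}.\qedhere
\]
\end{proof}

\subsection{Timetables}
Let $M=\eta^{-3}$ and $M'=(1+3\eta)M\le2M$. A \emph{checkpoint} is a point of $\eta M\Z^2$. A \emph{grid} divides the plane into square \emph{boxes} of side $M/\eta=\eta^{-4}$, with a corner at $(iM+\eta/2,\ i'M+\eta/2)$ for some integers $0\le i,i'<1/\eta$. No point of $\eta\Z^2$ lies on a grid line. An interval of length $4M$ contains at most five points of $\eta/2+M\Z$. Hence, for a uniformly random grid,
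\begin{equation}\label{eq:cut}
\PX(\text{a given ball of radius }2M\text{ meets a grid line})\le10\eta.
\end{equation}

Given a grid, a \emph{route} is a closed sequence of edges through a nurse's depot. Each edge is a \emph{transfer} or a \emph{leg}. A transfer may join any two points. A leg joins two checkpoints, possibly equal, that lie in the same box at distance at most $M'$. The \emph{nominal duration} of a route is the length of its transfers plus $M'$ times its number of legs. A \emph{timetable} specifies a route for every nurse and routing round.

A policy \emph{follows} a timetable if it makes no visits on transfers and replaces each leg by a path with the same ends, of duration at most $M'$, that visits only patients in the box of that leg. We evaluate such a policy by charging overtime on the nominal durations, which can only understate its profit.

Once the timetable is fixed, no constraint links different boxes, and their random events are independent. Let $F_b$ be the optimal profit in box $b$, counting its refunds, its fees and the travel on its legs. It depends on the timetable only through the legs in $b$. The best policy following the timetable is thus evaluated at
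\begin{equation}\label{eq:value}
\sum_bF_b-\sum_{\text{routes}}\omega_r\Big(\zeta^q\,(\text{transfer length})+\zeta^u(\text{nominal duration}-\chi)^+\Big),
\end{equation}
where $r$ is the round of the route. We call \eqref{eq:value} the \emph{value} of the timetable.

\begin{theorem}\label{thm:timetable}
Suppose that $\cb\ge\eta^{-4}$. For some grid, there is a timetable with value at least $\mathrm{OPT}(\mathcal S')-O(\eta)N\cb$. Each of its routes has nominal duration at most $(1+O(\eta))\cb$ and consists of $O(\cb/M)$ edges of length at most $2M$ with ends in $\eta\Z^2$.
\end{theorem}
\begin{proof}
\textit{Step 1: Skeletons.} Consider a tour of duration $\tau\le\chi_1$. Cut it at times $M,2M,\dots$, postponing a cut to the end of the visit if one is in progress. This gives at most $\tau/M+1$ pieces, each of duration at most $M+1$. The \emph{skeleton} of the tour is the sequence of checkpoints nearest to its start, its cuts and its end. Each lies within $\eta M$ of the point it replaces. A piece extended to its two checkpoints therefore lasts at most $M+1+2\eta M\le M'$.

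Given one checkpoint, there are at most $(4/\eta+1)^2$ choices for the next. The number $\mathcal N$ of possible lists of skeletons, over all nurses and routing rounds, thus satisfies
\[
\ln\mathcal N=O\big(N\cb\ln(1/\eta)/M\big).
\]

\textit{Step 2: Fixing the skeletons.} Represent the randomness in $\mathcal S'$ by independent coins, listed in time order. There is one coin for each slot, and one survival coin for each slot, profile and discharge round. We may assume that a policy sees all the coins of a round, since it can toss those that do not affect the system itself.

Let $\mu$ be a deterministic optimal policy, and let $\Phi(x)$ be the list of its skeletons when the coins equal $x$. A visit \emph{relies} on the coin of the patient's slot and on the survival coins of her profile between her enrollment and that visit. Let $u_i(x)$ be the number of visits of $\mu$ that rely on coin $i$. There are at most $RNB\chi_1$ visits, each relies on at most $R$ coins, and $u_i\le R$. We may therefore apply Proposition~\ref{prop:commit} with $V=R^3NB\chi_1$.

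By (b), an imitator can run $\mu$ on $\xi'$. By (a), the imaginary run has expected profit $\mathrm{OPT}(\mathcal S')$, and its skeletons $\sigma$ are known at the outset. An imaginary visit is possible in reality if all the coins on which it relies equal one in $\xi$. By (c), the expected number of omitted visits is at most
\[
\sqrt{2V\ln\mathcal N}=O\Big(N\cb\sqrt{\eta^3\ln(1/\eta)}\Big)=O(\eta)N\cb.
\]

\textit{Step 3: The timetable.} Draw a grid independently. Join the depot to the first and last checkpoints of each skeleton by transfers. Join consecutive checkpoints by a leg if the ball of radius $2M$ around the first one lies in a single box, and by a transfer otherwise. This timetable depends only on $\sigma$ and the grid. The imitator follows it by using the extended pieces on the legs and omitting the visits of the other pieces.

By \eqref{eq:cut}, these further omissions lose $O(\eta)N\cb$ in expectation. The detours to the checkpoints add $O(\eta)\cb$ travel time to each tour. If the imaginary tour has duration $\tau$, the nominal duration is at most $(\tau/M+1)M'+2\eta M=\tau+O(\eta)\cb$, because $M\le\eta\cb$. The total expected loss is therefore $O(\eta)N\cb$. Since $\sigma$ and the grid are independent of $\xi$, some fixed choice of them does at least as well as the average.
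\end{proof}

The reason behind Theorem~\ref{thm:timetable} is a difference in scale. A leg accounts for about $M$ units of working time, but only $O(\ln(1/\eta))$ bits are needed to say where it ends. Neither the number of regions nor the referral rates enter this comparison.

\section{Computing the policy}\label{sec:compute}

In Sections~\ref{sec:box} and~\ref{sec:dp}, we assume that $N\le B$ and $\cb\ge\eta^{-4}$.

\subsection{The problem in one box}\label{sec:box}
\begin{proposition}\label{prop:box}
For a box $b$, the value $F_b$ and an optimal policy can be computed in polynomial time for all collections of legs with at most $2\cb$ legs per route.
\end{proposition}
\begin{proof}
A box contains a constant number of locations and checkpoints. A collection of legs is described by its counts for each route and pair of ends, so there are polynomially many collections. Fix one.

The state is the number of active patients for each nurse, location and profile. In a booking round, only the number of referrals for each location and menu matters, and an action divides these among the nurses and profiles. A leg holds at most $BM'$ visits, so there is a constant number of sequences of locations and profiles that can fill it. A routing action states how many legs of each kind are filled by each sequence.

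Thus states, observations and actions are integer vectors of constant dimension with polynomially bounded entries. Transition probabilities are obtained by convolving Bernoulli laws, and backward induction solves the problem. All numbers have polynomial length, because the probability of an outcome is a product over polynomially many coins.
\end{proof}

\subsection{Optimizing the timetable}\label{sec:dp}
A route of nominal duration at most $2\cb$ stays within $\cb$ of its depot, and a box has diameter at most $2\cb$. Link two nurses if their depots are within $4\cb$. Different connected groups of nurses never use the same box and can be treated separately. We may therefore assume that all routes lie in an array of $2^D\times2^D$ boxes, with $2^D=O(\cb)$.

We represent routes as multigraphs. A \emph{vertex} is a point of $(\eta/2)\Z^2$, labeled either by one box or by two boxes that share a side. The point must lie in the closure of each box in its label. A vertex labeled by two boxes is a \emph{gate}. A gate is \emph{ordinary} unless it is located at a corner of its boxes. Each edge belongs to one box and joins two vertices whose labels contain that box. A route is then a connected multigraph with even degrees that contains the depot. An Euler tour recovers a cyclic order, and \eqref{eq:value} does not depend on which one is used.

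To put the routes of Theorem~\ref{thm:timetable} in this form, draw each transfer horizontally and then vertically, and insert a gate wherever it crosses a grid line. This uses $O(\cb/M)$ gates, all ordinary.

A \emph{shift} is a pair $(a,a')\in\{0,\dots,2^D-1\}^2$. For $0\le j\le D$, the \emph{cells of level $j$} are the squares of $2^j\times2^j$ boxes cut out by the vertical grid lines numbered $a$ modulo $2^j$ and the horizontal ones numbered $a'$ modulo $2^j$. A gate is a \emph{boundary gate} of a cell if exactly one of its boxes lies in that cell. Let $G=\eta^{-2}$. A timetable is \emph{light} if every route uses at most $4G+8$ boundary gates of every cell.

\begin{proposition}\label{prop:light}
For some shift, the timetable of Theorem~\ref{thm:timetable} can be made light, without changing its legs, by adding transfers of total length $O(\eta)\cb$.
\end{proposition}
\begin{proof}
Treat each route separately, and measure length in box sides. We \emph{patch} a segment $I$ of a grid line as follows. Split each ordinary gate on $I$ into two vertices, one for each of its boxes. On each side of $I$, join these vertices by a path along $I$, passing between adjacent boxes on that side through gates at their corners. Connect the two paths by zero-length edges through one of the gates that were split. The new edges form a tree of length at most $2|I|$, and they restore connectivity. All odd-degree vertices lie in this tree, so duplicating some of its edges makes every degree even. Patching thus adds length at most $4|I|$ and leaves one ordinary gate on $I$.

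The \emph{level} of a grid line is the largest level of a cell that it bounds. On each line, for $j=0,1,\dots$ up to its level, patch every side of a level-$j$ cell that currently has more than $G$ ordinary gates. Patching never creates an ordinary gate, so in the end each side of each cell has at most $G$ of them.

It remains to count corner gates. Suppose that one is created at a point $z$ inside a vertical side of a level-$j$ cell; the horizontal case is symmetric. Its two boxes are separated by the horizontal line through $z$, whose level is less than $j$. A cell having it as a boundary gate therefore has level less than $j$ and cannot straddle the vertical line. So $z$ is a corner of that cell. A cell has only eight boundary gates at its corners, and the timetable is light.

Now choose the shift uniformly. Consider a vertical line with $n$ ordinary gates initially, and condition on $a'$. Let $c_j$ be the number of patches made on it at step $j$ if its level is at least $j$. The numbers $c_j$ do not depend on $a$, and $\sum_jc_j\le n/G$ because each patch removes at least $G$ ordinary gates. The level is at least $j$ with probability $2^{-j}$. The expected added length is therefore at most $\sum_j2^{-j}c_j\cdot4\cdot2^j\le4n/G$. Summing over all lines and routes, and multiplying by the box side $M/\eta$, gives $O(\cb/(\eta G))=O(\eta)\cb$.
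\end{proof}

\begin{proposition}\label{prop:dp}
Given a grid, a shift and a limit $\chi_2\le2\cb$ on nominal durations, a light timetable of maximum value can be found in polynomial time.
\end{proposition}
\begin{proof}
We use dynamic programming over the cells. For each route, consider the subgraph formed by the edges belonging to boxes of the cell, together with the depot if it lies there. Its \emph{terminals} are the boundary gates that it uses, and all its other vertices must have even degree. We record its terminals, their degree parities, their partition into connected components, the number of components without a terminal, and its nominal duration. For each combination of records, we store the largest contribution of the cell to \eqref{eq:value}, leaving out overtime.

There is a constant number of routes. Each has a constant number of terminals, chosen among polynomially many gates, and its nominal duration is a multiple of $\eta/2$. Hence there are polynomially many combinations.

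A single box has a constant number of vertices, and no transfer needs multiplicity above two. We can therefore enumerate its subgraphs and evaluate them by Proposition~\ref{prop:box}. For a larger cell, we enumerate the records of its four subcells, which determine its own record, and add their values. Finally, we combine the top-level cells that meet the array. We require each route to have one component, no terminals and nominal duration at most $\chi_2$, and we subtract the overtime cost.
\end{proof}

\subsection{Proof of Theorem \ref{thm:one}}
If $\cb\ge\eta^{-4}$, we use the following algorithm.

\medskip\noindent\textbf{Algorithm 1. Timetable policy}
\begin{steps}
\item Construct the block problem, the staged problem $\mathcal S$ and its rounding $\mathcal S'$.
\item Let $\chi_2=(1+O(\eta))\cb$ be the bound on nominal durations given by Theorem~\ref{thm:timetable} and Proposition~\ref{prop:light}. Apply Proposition~\ref{prop:dp} to every grid and shift, and keep the best timetable.
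\item Follow this timetable, using an optimal policy in each box. Convert the result into an infinite-horizon policy by Propositions~\ref{prop:round}, \ref{prop:stage} and~\ref{prop:block}.
\item If a tour lasts longer than $\cb$, divert its visits one at a time until it is feasible.
\end{steps}

By Theorem~\ref{thm:timetable} and Proposition~\ref{prop:light}, Step~2 finds a value of at least $\mathrm{OPT}(\mathcal S')-O(\eta)\Psi$. For small enough $\eta\le\delta$, the resulting policy for $\mathcal S$ is within $\delta\Psi$ of optimal, and its tours last at most $(1+\delta)\cb$. The block policy is then within $3\delta J\Psi$ of optimal. In Step~4, each diversion shortens the tour by at least its service time, so each tour loses at most $\delta\cb+1\le2\delta\cb$ in refunds. The final profit is at least $W^*-(5B+2)\delta\Psi/(1-\gamma)$.

If $\cb<\eta^{-4}$, then $X=\lceil A^2N\cb/\delta\rceil$ is bounded by a constant. Restrict the block problem to policies that stop all enrollments and visits once more than $X$ referrals have arrived. By Markov's inequality, this loses at most $(\Lambda H/X)HN\cb\le\delta J\Psi$. A state now lists at most $X$ patients, each with polynomially many possible descriptions, and all tours can be enumerated. Backward induction solves the restricted problem exactly in polynomial time, and Proposition~\ref{prop:block} applies.

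In both cases, Proposition~\ref{prop:scale} gives \eqref{eq:main} when $(5B+2)c_B\delta\le\varepsilon$. \qed

\section{The multi-nurse problem}\label{sec:many}

When the number of visits per shift is bounded, a whole tour usually fits in one box, and no timetable is needed. A box may now contain many nurses, but after rounding they fall into a constant number of classes.

\begin{proof}[\normalfont\textsc{Proof of Theorem \ref{thm:many}}]
Take $\eta$ small enough that $\chi_1\le2M$, and let $X=\lceil R\chi_1/\eta\rceil$, which is bounded by a constant. Draw a random grid, and imitate an optimal policy for $\mathcal S'$ with two changes.

First, a nurse stays idle if the ball of radius $2M$ around her depot meets a grid line. By \eqref{eq:cut}, this loses $O(\eta)N\cb$ in expectation. Every other nurse can visit, and so needs to enroll, only patients in her own box. Second, a nurse stops working as soon as the imitated policy has enrolled more than $X$ patients with her. At most $A\Psi/X$ nurses stop in expectation, and each loses at most $R\chi_1$ in refunds. This loses $O(\eta)\Psi$.

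For some grid, we therefore lose only $O(\eta)\Psi$ by solving the boxes separately, with at most $X$ active patients per nurse. At most $N$ boxes contain a depot. Within a box, define the class of a nurse by her depot, her skill set, and the locations and profiles of her active patients. There is a constant number of classes, and the state is the number of nurses in each. A booking action states how many nurses of each class receive each possible group of new patients. In a routing round, the best tour for each class is found by enumeration. As in Proposition~\ref{prop:box}, backward induction takes polynomial time.

We try every grid, keep the best, and convert the policy by Propositions~\ref{prop:round}, \ref{prop:stage} and~\ref{prop:block}. As before, it satisfies \eqref{eq:main} and its tours last at most $(1+\varepsilon)\cb$. If the coordinates and service times are multiples of $1/B$, rounding leaves them unchanged, and we can keep the limit $\cb$ throughout.
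\end{proof}

\section{Conclusions and suggestions for future research}\label{sec:end}

For regular instances, the dynamic HRSP with an uncertain number of visits can be solved to any fixed accuracy in polynomial time. When tours are long, the resulting policy has two levels. The coarse route of each nurse is planned before any demand is seen. Acceptance, scheduling and detailed routing are then decided within each box, using only local information, apart from a small final adjustment for feasibility.

Three questions remain: (i) whether Theorem~\ref{thm:many} holds when the number of nurses and the number of visits per shift are both unbounded; (ii) whether service times or episode lengths on many different scales can be handled; and (iii) whether replacing the exact solution in each box by an ALP gives a good policy at practical sizes.

\section*{Appendices}
\subsection*{Appendix A: Proof of Proposition \ref{prop:stage}}

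Let $P=B!$, which is a multiple of every $h_k$. Let $\kappa$ be a small constant with $1/\kappa$ an integer. The constants in $O(\cdot)$ do not depend on $\kappa$.

If $J<P/\kappa^2$, then $H$ is bounded, and the block problem is already a staged problem once its profits are divided by $J$. Each day consists of a booking round, a routing round and a discharge round. A patient's profile permits her potential visit days, and her survival probability after visit $j$ is $\PX(\hat J_k>j\mid\hat J_k\ge j)$. We therefore assume that $J\ge P/\kappa^2$.

\medskip\noindent\textit{Step 1: Construction.}
Let $g=P\lfloor\kappa^2J/P\rfloor\in[\kappa^2J/2,\kappa^2J]$. Divide the block into $S=\lfloor H/g\rfloor\le2A/\kappa^2$ \emph{phases} of $g$ days, numbered from zero, and ignore the remaining days. In $\mathcal S$, phase $b$ consists of one discharge round, then routing rounds $(b,d)$ for $d=0,\dots,P-1$, and then one booking round for each of its days. Thus $R=S(P+1)$ is bounded. The weight of round $(b,d)$ is $J^{-1}\sum\gamma^t$, summed over the days $t\equiv d\pmod P$ of phase $b$.

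The slots are those of the block problem. A type-$k$ referral on day $t$ of phase $a$ may be enrolled with an eligible nurse and any delay $o<T_k$, for a fee $\gamma^tf_{ko}/J$. Her permitted rounds are the $(b,d)$ with $b>a$ and $d\equiv t+o\pmod{h_k}$. Define her \emph{coarse lifetime} as $Y=\lceil h_k\hat J_k/g\rceil$. She is active in the routing rounds of phase $b>a$ if and only if $Y>b-a-2$. This determines her survival probabilities.

\medskip\noindent\textit{Step 2: Proof of (ii).}
The patient's first visit is on a day in $[ag,(a+2)g)$. Whether $Y>b-a-2$ is therefore known before phase $b$ begins, so the staged policy can be run in the block problem. On every day $t\equiv d\pmod P$ of phase $b$, use the tours of round $(b,d)$ and omit the visits that are not actually due.

The visits planned for the patient lie in $[(a+1)g,(a+Y+2)g)$, and those in $[(a+2)g,(a+Y-1)g)$ are due. At most $4g$ of them are omitted. The expected loss is at most $4g\Lambda H=O(\kappa)J\Psi$.

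\medskip\noindent\textit{Step 3: Simulating a block policy.}
Let $\mu$ be an optimal block policy. It may react at once to a discharge, whereas in $\mathcal S$ discharges are observed late. We compensate by running $\mu$ slightly more slowly than real time. Imaginary phase $i$ uses the referrals of actual phase $\phi(i)=i+\lfloor\kappa i\rfloor$, and the referrals of all other phases are passed. For $i_0\le i<S$,
\begin{equation}\label{eq:slow}
i-i_0+\lfloor\kappa(i-i_0)\rfloor\le\phi(i)-\phi(i_0)\le i-i_0+\kappa S.
\end{equation}

Each referral receives an imaginary coarse lifetime $Y'$. Let $y_0=3/\kappa$ and $\theta=\PX(Y\le y_0)$. By (R3), $\theta\le By_0g/J\le3B\kappa$. Toss an independent coin that shows heads with probability $\theta$.
\begin{itemize}
\item On heads, draw $Y'$ afresh from the law of $Y$ given $Y\le y_0$.
\item On tails, set $Y'=Y$ if $Y>y_0$. Otherwise, draw $Y'$ afresh from the law of $Y$ given $Y>y_0$.
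\end{itemize}
Then $Y'$ has the law of $Y$, and $\PX(Y'\ne Y)\le2\theta$. Draw the imaginary number of visits from the law of $\hat J_k$ given that the coarse lifetime equals $Y'$. The imaginary history now has exactly the law of the block problem.

We check that the simulation uses no future information. Consider a patient enrolled in imaginary phase $i_0$. Her last imaginary visit can occur by the end of phase $i$ only if $Y'\le i-i_0+1$. To simulate phase $i$, it suffices to know whether this inequality holds and, if it does, the value of $Y'$. On heads, both are known. On tails, $Y'>y_0$, so only the case $i-i_0\ge y_0$ matters. In that case, \eqref{eq:slow} gives $\phi(i)-\phi(i_0)-2\ge i-i_0+1$. By the discharge round of phase $\phi(i)$, we have thus either learned $Y$, and hence can generate $Y'$, or learned that $Y'=Y>i-i_0+1$.

\medskip\noindent\textit{Step 4: Proof of (i).}
In routing round $(\phi(i)+1,d)$, choose uniformly a day congruent to $d$ modulo $P$ in imaginary phase $i$. Copy the tours that $\mu$ made on that day, omitting inactive patients. This round is permitted for every patient on those tours. We multiply the staged profit by $J$ and compare it with the profit of $\mu$. Fees do not increase, since they are paid no earlier. There are three sources of loss.
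\begin{enumerate}[label=(\alph*)]
\item At most $\kappa H+3g$ imaginary days at the end of the block cannot be copied. Each loses at most $N\cb$.
\item Every other imaginary day $t$ receives an expected weight that is an average of terms $\gamma^{t'}$ with $0\le t'-t\le\kappa H+2g$. Since $1-\gamma\le(\ln B)/J$, this weight differs from $\gamma^t$ by $O(\kappa)$. The routing profit of one day is at most $2N\cb$ in absolute value.
\item Consider a patient enrolled in imaginary phase $i_0$ with $Y'=Y$. Her imaginary visits lie in phases with $i-i_0\le Y+1$. She is active in phase $\phi(i)+1$ whenever $\phi(i)-\phi(i_0)\le Y$, and so, by \eqref{eq:slow}, whenever $i-i_0\le Y-\kappa S$. At most $(\kappa S+2)g=O(\kappa)J$ of her imaginary visits are therefore omitted if copied. In expectation, at most $2\theta\Lambda H\le6B\kappa\Lambda H$ referrals have $Y'\ne Y$, where $\theta$ is now the largest value over the types, and each has at most $J$ visits. Every imaginary visit has expected weight at most one.
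\end{enumerate}
The total loss is $O(\kappa)(HN\cb+\Lambda HJ)=O(\kappa)J\Psi$. Choosing $\kappa$ small enough proves both (i) and (ii). \qed

\subsection*{Appendix B: Limits on approximation}

\begin{proposition}
Unless $\mathrm{NP}=\mathrm{RP}$, neither of the following exists, even for $2$-regular instances with one nurse and one service type:
\begin{enumerate}[label=(\roman*)]
\item a polynomial-time algorithm that computes a feasible policy with $v_\mu\le2^Lv^*$;
\item an algorithm as in Theorem~\ref{thm:one} whose running time is also polynomial in $1/\varepsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
Deciding whether the unit-distance graph on a set of $L$ points of $\Z^2$ has a Hamiltonian cycle is NP-complete (Itai et al.\ 1982). Assume that $L\ge4$. Take these points as the regions and one of them as the depot. Set
\[
\hat J_1=h_1=T_1=1,\quad\lambda_{1l}=L,\quad\bar e=\frac1{6L^2},\quad\chi=L+\frac12,\quad\chi'=0,\quad\gamma=\frac12,
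\]
and $(\zeta^r,\zeta^z,\zeta^u,\zeta^q)=(1,2,0,0)$. A feasible tour through all the regions has travel time $L$ and gives a Hamiltonian cycle.

If such a cycle exists, the nurse can serve any $3L^2$ referrals in a day. The daily number $Y$ of referrals is Poisson with mean $L^2$, so
\[
v^*\le2\bar e\,\EX(Y-3L^2)^+\le2\bar e\,\EX\,2^{Y-3L^2}\le2\bar e\,2^{-L^2}.
\]
An algorithm as in (i), or as in (ii) with $\varepsilon=\bar e/(32\chi)$, then returns a policy with $v_\mu\le\bar e/4$. Each unserved referral on day zero costs at least $\bar e$, so this policy serves all of them with probability at least $3/4$. Every region has a referral on day zero with probability at least $1-L\exp(-L)\ge1/2$. Simulating one day therefore produces a Hamiltonian cycle with probability at least $1/4$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
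\small
\item Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{Journal of the ACM} 45(5).
\item Bennett, A.~R. and Erera, A.~L. (2011). Dynamic periodic fixed appointment scheduling for home health. \emph{IIE Transactions on Healthcare Systems Engineering} 1(1).
\item Bertsimas, D.~J. and van Ryzin, G. (1991). A stochastic and dynamic vehicle routing problem in the Euclidean plane. \emph{Operations Research} 39(4).
\item Chen, K. and Har-Peled, S. (2008). The Euclidean orienteering problem revisited. \emph{SIAM Journal on Computing} 38(1).
\item Cire, A.~A. and Diamant, A. (2022). Dynamic scheduling of home care patients to medical providers. \emph{Production and Operations Management} 31(11).
\item Cox, J.~T., Gandolfi, A., Griffin, P.~S. and Kesten, H. (1993). Greedy lattice animals I: Upper bounds. \emph{Annals of Applied Probability} 3(4).
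\item de Farias, D.~P. and Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. \emph{Operations Research} 51(6).
\item Demirbilek, M., Branke, J. and Strauss, A. (2019). Dynamically accepting and scheduling patients for home healthcare. \emph{Health Care Management Science} 22(1).
\item Etesami, O., Mahloujifar, S. and Mahmoody, M. (2020). Computational concentration of measure: Optimal bounds, reductions, and more. \emph{Proceedings of SODA}.
\item Fu, H., Li, J. and Xu, P. (2018). A PTAS for a class of stochastic dynamic programs. \emph{Proceedings of ICALP}. arXiv:1805.07742.
\item G\o rtz, I.~L., Nagarajan, V. and Saket, R. (2012). Stochastic vehicle routing with recourse. \emph{Proceedings of ICALP}. arXiv:1202.5797.
\item Hochbaum, D.~S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM} 32(1).
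\item Itai, A., Papadimitriou, C.~H. and Szwarcfiter, J.~L. (1982). Hamilton paths in grid graphs. \emph{SIAM Journal on Computing} 11(4).
\item Khorasanian, D., Patrick, J. and Saur\'e, A. (2024). Dynamic home care routing and scheduling with uncertain number of visits per referral. arXiv:2403.11410.
\item Lienkamp, B., Hewitt, M., Parmentier, A. and Schiffer, M. (2025). Operational route planning under uncertainty for demand adaptive systems. arXiv:2503.07812.
\item MacRury, C., Miyake, T. and Toriello, A. (2026). Single sample prophet inequalities for the prize-collecting traveling salesman. arXiv:2612.40366.
\item Marton, K. (1996). A measure concentration inequality for contracting Markov chains. \emph{Geometric and Functional Analysis} 6(3).
\item Mitchell, J.~S.~B. (1999). Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. \emph{SIAM Journal on Computing} 28(4).
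\end{list}

\end{document}
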